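# Sharp Limitations of One-Hidden-Layer Perceptron Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smallest sum of absolute values of output weights with which a one-hidden-layer perceptron network represents a finite mapping is studied. For almost any uniformly randomly chosen mapping on the grid $\{0,\dots,q-1\}^d$, this sum is shown to be of the exact order $q^{(d+1)/2}/(d^{1/4}\sqrt{\ln 2d})$, with constants independent of both $q$ and $d$. In particular, the order is determined for the Boolean cube. The probabilistic result is accompanied by an explicit Boolean function which requires a sum of order at least $2^{d/2}/(d\ln d)$. This doubles the exponent of the earlier construction based on Hadamard matrices, and the new exponent is optimal.

## 1 Introduction

A network with one hidden layer of perceptrons and a linear output can compute any function on a finite set $X\subset\mathbb R^d$, but it may need many units or large output weights. Both costs are reflected in the *variation with respect to perceptrons* [4, 17], which is the least possible sum of absolute values of output weights.

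Kůrková [13] proved that on a domain with $m$ points, a function chosen uniformly from the sphere of radius $\sqrt m$ has variation at least $b$ with probability at least $1-4\frac{m^d}{d!}e^{-m/(2b^2)}$. On $\{0,1\}^d$, this gives a lower bound of order $2^{d/2}/d$. She also used Hadamard matrices to construct functions with variations at least $2^{d/4}/(d/2)$. These results were developed in [14, 15, 16]. To our knowledge, the exponent $d/4$ for explicit functions has not been improved.

Better existential bounds follow from neighboring fields. The standard estimate of Rademacher averages by the VC-dimension gives the order $\sqrt{m/d}$, i.e., $2^{d/2}/\sqrt d$ on the cube. In a fixed dimension, the results of Alexander [1] and Matoušek [19] on discrepancy of half-spaces lead to the order $m^{1/2+1/(2d)}$. Alon et al. [2] used them to determine margins of combinations of half-spaces up to factors depending on $d$ (see also [8]). Such factors leave the order on the Boolean cube undetermined. For rectified linear units and generic data, the total weight was estimated up to logarithmic factors by Bubeck et al. [6].

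In this paper, we determine the dependence on the size and on the dimension simultaneously. Our main result (Theorem 8) states that for all $q\ge2$ and $d\ge 1$, the variation of a random function on $\{0,\dots,q-1\}^d$ is, with high probability, within absolute constant factors of

$$V(q,d):=\frac{q^{(d+1)/2}}{d^{1/4}\sqrt{\ln 2d}}.$$

We also prove that no function of the same Euclidean norm has variation of a larger order than $d^{1/4}q^{(d+1)/2}$. Finally, we show that the Rudin–Shapiro function on $\{0,1\}^d$, which has a two-hidden-layer network of linear size, attains this upper bound up to a factor polynomial in $d$.

Section 2 introduces notation and the tools we use. Section 3 contains lower bounds for random functions, both on general domains and on grids. In Section 4, matching upper bounds are derived for grids. Section 5 gives the explicit construction and Section 6 discusses what remains open.

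## 2 Preliminaries

Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m$. The space $\mathscr F(X)$ of real functions on $X$ has the inner product $\langle f,g\rangle:=\sum_{x\in X}f(x)g(x)$ and the corresponding norm $\|\cdot\|$. The dictionary of *signum perceptrons* is

$$P=P_d(X):=\{x\mapsto \operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\},$$

where $\operatorname{sgn}0:=1$. As $X$ is finite, each element of $P$ is given by a unit vector $v$ and a hyperplane avoiding $X$. Thus $P=-P$. The set $P$ spans $\mathscr F(X)$, and the *variation* is the norm

$$\|f\|_P:=\min\Big\{\sum_j|w_j|\ \Big|\ f=\sum_j w_jg_j,\ g_j\in P\Big\}.$$

So a network which computes $f$ with $n$ units has an output weight of size at least $\|f\|_P/n$. As in [17], lower bounds will follow from the inequality

$$\langle f,h\rangle\le\|f\|_P\,\max_{g\in P}|\langle h,g\rangle|,\qquad f,h\in\mathscr F(X).\tag{1}$$

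A *random function* is uniformly distributed either on the sphere $\{f\mid\|f\|=\sqrt m\}$ or on $\{-1,1\}^X$. All our results hold for both distributions. By $Z$ we denote a function on $X$ with independent standard Gaussian values. The letters $c,C$ stand for positive absolute constants which may change from line to line, and $X_{q,d}:=\{0,\dots,q-1\}^d$, where $q\ge2$.

We use five classical results.

* **Haussler's bound** [12]. Let $0<r\le m$. A subset of $\{-1,1\}^X$ of VC-dimension at most $d$, any two elements of which differ in more than $r$ points, has at most $e(d+1)(2em/r)^d\le(30m/r)^d$ elements.
* **Šidák's inequality** [24]. For finitely many centered jointly Gaussian variables, $\Pr(|Y_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Y_j|\le t_j)$.
* **Urysohn's inequality** [22, Chapter 1]. For a convex body $T\subset\mathbb R^n$ and a standard Gaussian vector $Y$, $\mathbb E\max_{h\in T}Y\cdot h\ge c\,n\,(\operatorname{vol}T)^{1/n}$.
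* **Concentration** (Lévy, Talagrand; see [18]). If $\Phi$ is convex and $L$-Lipschitz on $\mathscr F(X)$ and $f$ is a random function, then $\Pr(|\Phi(f)-\mathbb E\Phi(f)|\ge t)\le2e^{-ct^2/L^2}$.
* **Ball's theorem** [3]. If $y$ is uniform on a cube of side $q$ and $v$ is a unit vector, then $v\cdot y$ has density at most $\sqrt2/q$.

We also need two standard comparisons for a seminorm $\Phi$. If $Y$ has independent symmetric values and $a\in\mathscr F(X)$, then convexity in $a$ gives the contraction principle

$$\mathbb E\Phi(aY)\le\max_x|a(x)|\ \mathbb E\Phi(Y).\tag{2}$$

For a random function $f$ and every $t\ge1$,

$$c\,\mathbb E\Phi(f)\le\mathbb E\Phi(Z)\le t\,\mathbb E\Phi(f)+\mathbb E\Phi(Z1_{|Z|>t}).\tag{3}$$

For the sphere, (3) follows by writing $Z=\|Z\|f/\sqrt m$ with independent factors. For signs, we write $Z=|Z|f$ and apply Jensen's inequality and (2).

## 3 Lower Bounds on Variations of Random Functions

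The proof in [13] uses (1) with $h=f$. We choose $h$ from a subspace on which all perceptrons have small projections. Fix $x_0\in X$ and let $P^0:=\{g\in P\mid g(x_0)=1\}$, so that $P=P^0\cup-P^0$.

**Lemma 1.** *For every $r\in(0,m]$, there is a set $\mathcal N(r)\subseteq P^0$ with at most $(30m/r)^d$ elements such that every $g\in P^0$ satisfies $\|g-g'\|^2\le4r$ for some $g'\in\mathcal N(r)$.*

**Proof.** If $P^0$ shattered a set of $d+1$ points, this set would not contain $x_0$, and $P$ would shatter it together with $x_0$. Half-spaces cannot shatter $d+2$ points, so $P^0$ has VC-dimension at most $d$. Apply Haussler's bound to a maximal subset of $P^0$ whose elements pairwise differ in more than $r$ points. □

The next theorem converts small projections into large variations. Its proof combines chaining, as in [19], with the use of Šidák's inequality for volume estimates due to Gluskin [11] and Giannopoulos [10].

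**Theorem 2.** *Let $A,s\ge1$ and let $\Pi$ be the orthogonal projection onto a subspace $U\subseteq\mathscr F(X)$ of dimension $n\ge m/5$. Assume that $\|\Pi g\|^2\le Am^{1-1/d}/s$ for all $g\in P$. Then with probability at least $1-2e^{-cm}$, a random function satisfies*

$$\|f\|_P\ge c\,m^{\frac12+\frac1{2d}}\sqrt{\frac{s}{A\,d\ln 2s}}.$$

**Proof.** Put $\kappa:=m^{1-1/d}/s$ and choose $J\ge0$ with $4^{-J}\kappa<1$. For $0\le j\le J$, let $\mathcal N_j:=\mathcal N(4^{-j}\kappa)$, so that $\mathcal N_J=P^0$. Let $\mathcal D_0:=\mathcal N_0$. For $j\ge1$, form $\mathcal D_j$ by subtracting from each element of $\mathcal N_j$ a nearest element of $\mathcal N_{j-1}$. Then every $g\in P^0$ is a sum $a_0+\dots+a_J$ with $a_j\in\mathcal D_j$, and

$$\operatorname{card}\mathcal D_j\le m(30\cdot4^js)^d,\qquad \|\Pi a\|\le r_j:=4\cdot2^{-j}\sqrt{A\kappa}\quad(a\in\mathcal D_j).$$

Define $t_j>0$ by $e^{-t_j^2/2}=(60\cdot8^js)^{-d}$. Let $T$ be the set of all $h\in U$ such that $|h(x)|\le1$ for all $x\in X$ and $|\langle h,a\rangle|\le t_jr_j$ for all $j$ and $a\in\mathcal D_j$. As $t_j\le C\sqrt{(j+1)d\ln2s}$, we have

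$$|\langle h,g\rangle|\le\sum_jt_jr_j\le C\sqrt{A\kappa\, d\ln2s}\qquad(h\in T,\ g\in P).\tag{4}$$

We show that $T$ is large. Each value of $\Pi Z$ has variance at most $1$, so it lies in $[-1,1]$ with probability at least $e^{-1}$. Further, $\sum_j\operatorname{card}\mathcal D_j\,e^{-t_j^2/2}\le m\sum_j2^{-(j+1)d}\le m$. Šidák's inequality and the bound $1-y\ge e^{-2y}$ on $[0,\frac12]$ give

$$\Pr(\Pi Z\in T)\ge e^{-m}\prod_j\big(1-e^{-t_j^2/2}\big)^{\operatorname{card}\mathcal D_j}\ge e^{-3m}\ge e^{-15n}.$$

The Gaussian density on $U$ is at most $1$, so the $n$-dimensional volume of $T$ is at least $e^{-15n}$.

Consider the seminorm $\Phi(f):=\max_{h\in T}\langle f,h\rangle$. By Urysohn's inequality, $\mathbb E\Phi(Z)\ge cm$. Since $\Phi(f)\le\sum_x|f(x)|$, the last term in (3) is at most $m/t$. Taking for $t$ a large absolute constant, we get $\mathbb E\Phi(f)\ge cm$.

As $\Phi$ is $\sqrt m$-Lipschitz, concentration shows that $\Phi(f)\ge cm$ with probability at least $1-2e^{-cm}$. For such $f$, (1) and (4) give $\|f\|_P\ge cm/\sqrt{A\kappa\,d\ln2s}$. □

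On an arbitrary domain, Theorem 2 gives the following counterpart of Matoušek's discrepancy bound [19], which strengthens [13, Corollary 1].

**Corollary 1.** *For every $X\subset\mathbb R^d$ with $m$ points, a random function satisfies $\|f\|_P\ge c\,m^{1/2+1/(2d)}/\sqrt d$ with probability at least $1-2e^{-cm}$.*

**Proof.** Let $r:=60m^{1-1/d}$. If $r>m$, take $U=\mathscr F(X)$. Otherwise $\mathcal N(r)$ has at most $m/2$ elements, and we take $U=\mathcal N(r)^\perp$. In both cases Theorem 2 applies with $A=240$ and $s=1$. □

On grids, there is a better subspace. Its construction uses the classical fact that a hyperplane cuts only a fraction $O(1/\sqrt d)$ of the edges of a cube [20].

**Lemma 3.** *For $X=X_{q,d}$, the assumptions of Theorem 2 hold with $s=\sqrt d$ and an absolute constant $A$.*

**Proof.** Partition $\{0,\dots,q-1\}$ into pairs $\{0,1\},\{2,3\},\dots$ and, for odd $q$, one singleton. Let $\sigma_j:X\to X$ exchange the $j$-th coordinate with its partner, leaving the singleton fixed. Then $L_jh:=(h-h\circ\sigma_j)/2$ is an orthogonal projection of rank $q^{d-1}\lfloor q/2\rfloor\ge m/3$. Hence $L:=\frac1d\sum_jL_j$ has eigenvalues in $[0,1]$ and trace at least $m/3$.

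Let $U$ be spanned by the eigenvectors of $L$ with eigenvalues at least $1/6$. Its dimension $n$ satisfies $m/3\le n+(m-n)/6$, so $n\ge m/5$. Moreover, $\|\Pi g\|^2\le6\langle g,Lg\rangle$.

Let $g(x)=\operatorname{sgn}(v\cdot x+b)$ with a unit vector $v$. Products of the parts of our partition divide $X$ into blocks. A block $Q$ is a Boolean cube with a center $o_Q$. Its nonconstant coordinates, indexed by a set $I$, are $x_j=(o_Q)_j+z_j/2$ with $z_j=\pm1$. On $Q$, the function $L_jg$ vanishes for $j\notin I$. For $j\in I$, the function $z_jL_jg$ has values in $\{0,1\}$ or in $\{0,-1\}$, according to the sign of $v_j$. So the Cauchy–Schwarz and Bessel inequalities give, for averages over $Q$,

$$\sum_j\mathbb E_Q(L_jg)^2=\sum_{j\in I}|\mathbb E_Q\,z_jg|\le\sqrt{d\operatorname{Var}_Qg}.$$

Put $\delta_Q:=|v\cdot o_Q+b|$. By Hoeffding's inequality, $g$ takes one of the values $\pm1$ on a fraction at most $e^{-2\delta_Q^2}$ of $Q$. Thus $\operatorname{Var}_Qg\le4e^{-2\delta_Q^2}$ and

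$$\langle g,Lg\rangle\le\frac{2m}{\sqrt d}\,\mathbb E\,e^{-\delta_Q^2},$$

where $Q$ is the block of a uniformly chosen point of $X$.

We generate this point by rounding a point $y$ uniform on $[-\frac12,q-\frac12]^d$. Given $Q$, the variable $v\cdot(y-o_Q)$ has mean $0$ and variance at most $1/3$. So $|v\cdot y+b|\le\delta_Q+1$ with conditional probability at least $2/3$. By Ball's theorem,

$$\Pr(\delta_Q\le r)\le\tfrac32\Pr(|v\cdot y+b|\le r+1)\le5(r+1)/q.$$

Hence $\mathbb Ee^{-\delta_Q^2}\le\sum_{k\ge0}5(k+2)e^{-k^2}/q\le C/q$. As $q=m^{1/d}$, the statement follows. □

**Corollary 2.** *A random function on $X_{q,d}$ satisfies $\|f\|_P\ge c\,V(q,d)$ with probability at least $1-2e^{-cq^d}$.*

## 4 Matching Upper Bounds

In this section, $X=X_{q,d}$, $m=q^d$, and $B:=q\sqrt d$, so that $V(q,d)=\sqrt{Bm/(d\ln2d)}$. We first derive an exact integral representation, a discrete analogue of the ridgelet formula [7], which gives the bound $C\sqrt{Bm}$. Then we gain the factor $\sqrt{d\ln 2d}$ by favoring those ridge functions which are unusually well correlated with the target.

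Let $p$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is even, continuous, bounded, and positive on $(-4\pi,4\pi)$, and it has variance $12$. Its characteristic function $\hat p$ is a multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$. Hence

$$\hat p(t)=0\quad\text{for }|t|\ge1.\tag{5}$$

Fix a nonzero smooth even function $\psi\ge0$ supported in $\{2\le|t|\le3\}$, and put $\phi(y):=\int\psi(t)e^{\mathrm ity}dt$. This is a real Schwartz function with $\phi(0)>0$. Let $v_1,\dots,v_d,b/B$ be independent with density $p$, and define a random ridge function on $X$ by

$$u(x):=\sqrt{B/m}\ \phi(v\cdot x+b).$$

**Lemma 4.** *We have $\|u\|_P\le C\sqrt{B/m}$ and $\mathbb E(\|u\|^2\mid v)\le C$. There is a function $\Lambda:X\to[c,C]$ such that*

$$m\,\mathbb E\,\langle h,u\rangle u=\Lambda h\qquad\text{for all }h\in\mathscr F(X).\tag{6}$$

**Proof.** The first bound follows from $\phi(y)=\frac12\int\phi'(z)\operatorname{sgn}(y-z)\,dz$. Next,

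$$m\,\mathbb E(u(x)^2\mid v)=\int\phi(y)^2\,p\Big(\frac{y-v\cdot x}{B}\Big)dy\le C.$$

This gives the second bound and shows that $\Lambda(x):=m\,\mathbb Eu(x)^2\le C$. As $\mathbb E(v\cdot x)^2\le12B^2$, we have $|v\cdot x|\le5B$ with probability at least $1/2$. In that case the argument of $p$ lies in $[-6,6]$ for all $|y|\le1$. Hence $\Lambda(x)\ge c$.

It remains to show that $\mathbb Eu(x)u(x')=0$ for $x\ne x'$. This expectation equals

$$\frac Bm\iint\psi(t)\psi(s)\,\hat p(B(t-s))\prod_j\hat p(tx_j-sx'_j)\,dt\,ds.$$

By (5), only points with $|t|\ge2$ and $|t-s|<1/B\le1/q$ can contribute. For such points and an index $j$ with $x_j\ne x'_j$,

$$|tx_j-sx'_j|\ge|t|\,|x_j-x'_j|-|t-s|\,x'_j\ge1.$$

So the integrand vanishes identically. □

**Proposition 5.** *Every $f\in\mathscr F(X_{q,d})$ satisfies $\|f\|_P\le C\sqrt B\,\|f\|=Cd^{1/4}\sqrt q\,\|f\|$.*

**Proof.** Let $h:=f/\Lambda$. By (6), $f=m\,\mathbb E\langle h,u\rangle u$ and $\mathbb E\langle h,u\rangle^2=\langle h,f\rangle/m\le C\|f\|^2/m$. Thus $\|f\|_P\le C\sqrt{Bm}\ \mathbb E|\langle h,u\rangle|\le C\sqrt B\,\|f\|$. □

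The next lemma shows that large correlations between two random ridge functions make up a negligible part of their mean square correlation. The estimate is uniform in $q$.

**Lemma 6.** *Let $u'$ be an independent copy of $u$ and $\rho:=\langle u,u'\rangle$. Then $\mathbb E\rho^2\le C/m$. There is an absolute constant $d_0$ such that for all $d\ge d_0$ and $q\ge2$,*

$$\mathbb E\big(\rho^2\,1_{|\rho|>d^{-3}}\big)\le d^{-d/5}/m.$$

**Proof.** By (6), $\mathbb E(\rho^2\mid v,b)=\langle u,\Lambda u\rangle/m$. So Lemma 4 gives $\mathbb E(\rho^2\mid v)\le C/m$, which implies the first claim.

Let $d$ be large, and let $\Omega$ be the event that $|v_j|\ge1/d$ for at least four indices $j$. Since $\Omega$ depends only on $v$,

$$\mathbb E(\rho^21_{\Omega^c})\le\frac Cm\binom d3\Big(\frac Cd\Big)^{d-3}.\tag{7}$$

Put $D(\alpha):=\frac1q\sum_{k=0}^{q-1}e^{\mathrm ik\alpha}$ and $K(\theta):=\prod_{j=1}^dD(\theta_j)$. If $v',b'$ are the parameters of $u'$, then

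$$\rho=B\iint\psi(t)\psi(s)\,e^{\mathrm i(tb+sb')}K(tv+sv')\,dt\,ds.$$

Split $K=K_1+K_2$, where $K_1:=K1_{|K|>d^{-10}}$, and split $\rho=\rho_1+\rho_2$ accordingly.

*The term $\rho_2$.* On $\Omega$, choose a set $I$ of four indices with $|v_j|\ge1/d$. As $|D|\le1$, the inequality of arithmetic and geometric means gives

$$|K_2(\theta)|\le d^{-5}\prod_{j\in I}|D(\theta_j)|^{1/2}\le d^{-5}\sum_{j\in I}|D(\theta_j)|^2.$$

The integral of $|D|^2$ over a period is $2\pi/q$. So for $j\in I$ and all $s$,

$$\int_{-3}^3|D(tv_j+sv'_j)|^2dt\le\frac{6+2\pi/|v_j|}{q}\le\frac{Cd}q.$$

Thus on $\Omega$ we have $|\rho_2|\le CBd^{-4}/q=Cd^{-7/2}\le d^{-3}/2$. Consequently, on $\Omega$ the inequality $|\rho|>d^{-3}$ implies $|\rho|\le2|\rho_1|$.

*The term $\rho_1$.* For $|\alpha|\le\pi/q$, the inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives

$$|D(\alpha)|^2=\frac1{q^2}\sum_{k,l}\cos\big((k-l)\alpha\big)\le1-\frac{(q^2-1)\alpha^2}{3\pi^2}\le e^{-q^2\alpha^2/(4\pi^2)}.$$

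For $\pi/q\le|\alpha|\le\pi$, we have $|D(\alpha)|\le\pi/(q|\alpha|)$. Integrating these two bounds, we obtain

$$\frac1{2\pi}\int_{-\pi}^\pi|D(\alpha)|^rd\alpha\le\frac C{q\sqrt r}\qquad(r\ge2).$$

For $|t|\ge2$, the vector $tv$ is uniformly distributed modulo $2\pi$, because by (5), $\mathbb Ee^{\mathrm i\,k\cdot tv}=0$ for all nonzero $k\in\mathbb Z^d$. By independence, the same holds for $tv+sv'$. Taking $r=\sqrt d$ and using $|K_1|^2\le d^{10r}|K|^r$, we get

$$\mathbb E|K_1(tv+sv')|^2\le d^{10\sqrt d}\,C^d\,d^{-d/4}/m.$$

The pair $(b,b')$ is independent of $(v,v')$ and has density at most $C/B^2$. By Plancherel's theorem in the variables $(b,b')$,

$$\mathbb E|\rho_1|^2\le C\iint\psi(t)^2\psi(s)^2\,\mathbb E|K_1(tv+sv')|^2dt\,ds\le d^{10\sqrt d}\,C^d\,d^{-d/4}/m.\tag{8}$$

The expectation in the lemma is at most $\mathbb E(\rho^21_{\Omega^c})+4\mathbb E|\rho_1|^2$. By (7) and (8), this is at most $d^{-d/5}/m$ once $d$ exceeds an absolute constant. □

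We now replace the linear coefficient in (6) by an exponential one and control the resulting error by its second moment.

**Proposition 7.** *On $X_{q,d}$, we have $\mathbb E\|Z\|_P\le C\,V(q,d)$.*

**Proof.** For $d<d_0$, this follows from Proposition 5. Let $d\ge d_0\ge2$ and $\lambda:=\sqrt{(d\ln d)/10}$. For $u$ independent of $Z$, put

$$N_u:=\max(1,\|u\|),\qquad a_u:=\frac{\lambda u}{N_u},\qquad R_u:=\exp\big(\langle Z,a_u\rangle-\tfrac12\|a_u\|^2\big),$$

and define

$$F:=\frac m\lambda\,\mathbb E_u\big(N_u(R_u-1)\,u\big).$$

For fixed $q$ and $d$ the norm $\|u\|$ is bounded, so all expectations below may be interchanged. Since $R_u\ge0$ and $\mathbb E_ZR_u=1$, we have $\mathbb E_Z|R_u-1|\le2$. By Lemma 4, $\mathbb EN_u\le C$ and

$$\mathbb E\|F\|_P\le C\sqrt{Bm}/\lambda.\tag{9}$$

By (6),

$$F-\Lambda Z=\frac m\lambda\,\mathbb E_u(N_uW_u\,u),\qquad\text{where } W_u:=R_u-1-\langle Z,a_u\rangle.$$

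For $u'$ and $\rho$ as in Lemma 6, let $\tau:=\langle a_u,a_{u'}\rangle=\lambda^2\rho/(N_uN_{u'})$. Then $|\tau|\le\lambda^2\min(1,|\rho|)$. The Gaussian identities $\mathbb E_ZR_uR_{u'}=e^\tau$ and $\mathbb E_ZR_u\langle Z,a_{u'}\rangle=\tau$ give $\mathbb E_ZW_uW_{u'}=e^\tau-1-\tau$. This number lies in $[0,\tau^2e^{|\tau|}]$, so

$$\mathbb E\|F-\Lambda Z\|^2=\frac{m^2}{\lambda^2}\,\mathbb E\big(N_uN_{u'}(e^\tau-1-\tau)\rho\big)\le m^2\,\mathbb E\big(\rho^2|\tau|e^{|\tau|}\big).$$

If $|\rho|\le d^{-3}$, then $|\tau|\le\lambda^2d^{-3}\le1$. Otherwise we use $|\tau|e^{|\tau|}\le\lambda^2d^{d/10}$. By Lemma 6,

$$\mathbb E\|F-\Lambda Z\|^2\le Cm\lambda^2\big(d^{-3}+d^{-d/10}\big)\le Cm/\lambda^2.$$

Proposition 5 now gives $\mathbb E\|F-\Lambda Z\|_P\le C\sqrt{Bm}/\lambda$. Together with (9), this yields $\mathbb E\|\Lambda Z\|_P\le C\,V(q,d)$. Finally, apply (2) with $Y=\Lambda Z$ and $a=1/\Lambda$. □

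The lower and upper estimates together give our main result.

**Theorem 8.** *There are absolute constants $c,C>0$ such that for all integers $q\ge2$ and $d\ge1$, a random function $f$ on $\{0,\dots,q-1\}^d$ satisfies*

$$c\,\frac{q^{(d+1)/2}}{d^{1/4}\sqrt{\ln2d}}\ \le\ \|f\|_P\ \le\ C\,\frac{q^{(d+1)/2}}{d^{1/4}\sqrt{\ln2d}}$$

*with probability at least $1-4\exp\big(-c\,q^d/(d\ln2d)\big)$.*

**Proof.** The lower bound is Corollary 2. By (3) and Proposition 7, $\mathbb E\|f\|_P\le CV(q,d)$. By Proposition 5, the norm $\|\cdot\|_P$ is $C\sqrt B$-Lipschitz. So it exceeds its mean by $V(q,d)$ with probability at most $2\exp(-cV(q,d)^2/B)=2\exp(-cm/(d\ln2d))$. □

For example, almost all functions $\{0,1\}^d\to\{-1,1\}$ have variation of the exact order $2^{d/2}/(d^{1/4}\sqrt{\ln d})$. This exceeds the bound obtainable from [13] by a factor of order $d^{3/4}/\sqrt{\ln d}$, and the bound from the VC-dimension by a factor of order $d^{1/4}/\sqrt{\ln d}$.

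## 5 Construction of Functions with Nearly Maximal Variations

The exponent $d/4$ from [13] cannot be improved for the function induced by the Sylvester–Hadamard matrix, i.e., for the inner product modulo 2. Indeed, for $y,z\in\{0,1\}$,

$$(-1)^{yz}=\tfrac{1-\mathrm i}2\,\mathrm i^{\,y+z}+\tfrac{1+\mathrm i}2\,\mathrm i^{-y-z}.$$

Multiply $d/2$ such identities and take real parts. This expresses the inner product, with total weight $2^{d/4}$, through $[-1,1]$-valued functions of forms $v\cdot x$ with $v\in\{-1,1\}^d$. Each form takes $d+1$ values, so the variation is at most $(d+1)2^{d/4}$.

We therefore use a chain of Hadamard matrices, in which neighboring factors share a variable. Such chains are classical examples of multilinear forms with small norms. They go back to Bohnenblust and Hille [5] (see also [21, Lemma 2.1]) and, for matrices of order 2, to the Rudin–Shapiro polynomials [23]. We connect them with perceptrons by a known Fourier expansion (see, e.g., [9, Section 3.1]), which we prove with an explicit constant. Let

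$$\ell(n):=2+(n+3)\ln(n+1).$$

**Lemma 9.** *For every signum perceptron $g$ on $\{0,1\}^n$, there are $v\in\mathbb Z^n$, $b\in\mathbb Z$, and a trigonometric polynomial $S$ such that*

$$g(\xi)=\frac1{2\pi}\int_{-\pi}^\pi S(t)\,e^{\mathrm it(v\cdot\xi+b)}dt,\qquad\frac1{2\pi}\int_{-\pi}^\pi|S(t)|\,dt\le\ell(n).$$

**Proof.** The polyhedron $\{(v,b)\mid g(\xi)(v\cdot\xi+b)\ge1\text{ for all }\xi\}$ is nonempty and contains no line, so it has a vertex. By Cramer's rule and Hadamard's determinant inequality, a positive multiple of this vertex has integer coordinates of size at most $(n+1)^{(n+1)/2}$. For this $(v,b)$, every $v\cdot\xi+b$ is a nonzero integer of sign $g(\xi)$ and of size at most $W:=\lfloor(n+1)^{(n+3)/2}\rfloor$.

The identity then holds with $S(t):=\sum_{k=1}^W(e^{-\mathrm ikt}-e^{\mathrm ikt})$. As $|S(t)|\le2\min(W,\pi/|t|)$, the mean of $|S|$ is at most $2+2\ln W$. □

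**Theorem 10.** *Let $M$ be a Hadamard matrix of order $q\ge2$. For $l=1,\dots,k$, let $Y_l=\{y_{l,1},\dots,y_{l,q}\}$ be any set of $q$ points in a Euclidean space. Define $f_M$ on $X=Y_1\times\dots\times Y_k$ by*

$$f_M(y_{1,j_1},\dots,y_{k,j_k}):=M_{j_1,j_2}M_{j_2,j_3}\cdots M_{j_{k-1},j_k}.$$

*Then, with $n:=k(q-1)$,*

$$\max_{g\in P}|\langle f_M,g\rangle|\le\ell(n)\,q^{(k+1)/2}\qquad\text{and}\qquad\|f_M\|_P\ge\frac{q^{(k-1)/2}}{\ell(n)}.$$

**Proof.** Encode a point of $X$ by the vector $\xi\in\{0,1\}^n$ of indicators of the equalities $j_l=j$, where $1\le l\le k$ and $2\le j\le q$. The point is an affine function of $\xi$. So each $g\in P$ is a restriction of a perceptron on $\{0,1\}^n$, to which Lemma 9 applies.

On $X$, every exponential $e^{\mathrm it(v\cdot\xi+b)}$ is a product $z_1(j_1)\cdots z_k(j_k)$ with $|z_l|=1$. Let $\Delta_l$ be the diagonal unitary matrix with entries $z_l(j)$, and let $\mathbf 1\in\mathbb R^q$ be the vector of ones. As $M/\sqrt q$ is orthogonal,

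$$\Big|\sum_{j_1,\dots,j_k}\prod_{l<k}M_{j_l,j_{l+1}}\prod_{l\le k}z_l(j_l)\Big|=\big|\mathbf 1^{\!\top}\Delta_1M\Delta_2\cdots M\Delta_k\mathbf 1\big|\le q\cdot q^{(k-1)/2}.$$

Integration against $S$ proves the first inequality. The second follows from (1) with $f=h=f_M$, because $\|f_M\|^2=q^k$. □

Theorem 10 is intended for long chains. For $k=2$, the bound of [13, Theorem 5] is better. Taking $q=2$, $k=d$, and the matrix with entries $(-1)^{yz}$, and using Proposition 5, we obtain the following result.

**Corollary 3.** *The Rudin–Shapiro function $r_d(x):=(-1)^{x_1x_2+x_2x_3+\dots+x_{d-1}x_d}$ on $\{0,1\}^d$ satisfies*

$$\|r_d\|_P\ge\frac{2^{(d-1)/2}}{2+(d+3)\ln(d+1)},$$

*while every $f:\{0,1\}^d\to[-1,1]$ satisfies $\|f\|_P\le Cd^{1/4}2^{d/2}$.*

By (1), the same lower bound holds for every $F$ with $F(x)r_d(x)\ge1$ for all $x$. So it also applies to classification with margin one.

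With two hidden layers, $r_d$ is easy to compute. Let $\vartheta$ be the Heaviside function with $\vartheta(0)=1$, and put $\nu(x):=\sum_{j<d}\vartheta(x_j+x_{j+1}-2)$. Then

$$r_d(x)=1+2\sum_{k=1}^{d-1}(-1)^k\,\vartheta(\nu(x)-k).$$

This network has $d-1$ perceptrons in each hidden layer and output weights of size 2.

## 6 Discussion

We determined, up to absolute constants, the variation of almost any function on a grid of any side and any dimension. On these domains, the order of the probabilistic lower bound cannot be improved further. Theorem 8 also shows that the bound of Corollary 1 for general domains has the best possible power of $m$ in every dimension.

In [13], the contrast between the abundance of functions with large variations and the difficulty of exhibiting them was compared with the central paradox of coding theory. On the Boolean cube, Corollary 3 reduces the gap between explicit and random functions from an exponential factor to $O(d^{3/4}\sqrt{\ln d})$. It also shows that, in terms of total output weight, the separation between one and two hidden layers reaches the largest possible exponent.

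We did not close this remaining polynomial gap. Nor did we determine the largest variation of a Boolean function, which lies between $c\,2^{d/2}/(d^{1/4}\sqrt{\ln 2d})$ and $Cd^{1/4}2^{d/2}$. As in [13], our lower bounds concern the number of units together with the sizes of output weights. They do not bound the number of units when these weights are unrestricted.
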